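\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\usepackage[letterpaper,margin=3.2cm]{geometry}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sfP}{\mathsf{P}}
\newcommand{\sfk}{\mathsf{k}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
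\numberwithin{equation}{section}

\title[Burn-in and ensemble size for the side move]{Burn-in asymptotics and ensemble size scaling for the affine invariant side move sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An affine invariant ensemble sampler has to acquire the shape of its target before it can sample. We determine how long this takes for the Metropolized side move with $N$ walkers in dimension $d$, updated singly or in randomly drawn blocks. The target is smooth and strongly log-concave in some affine coordinates. The walkers start from a narrow Gaussian whose smallest width relative to the target tends to zero, with $d$, $N$ and the step size fixed. For every step size and every $N\ge d+2$, the total variation mixing time is logarithmic in that width, and for Gaussian targets there is a cutoff. We then compute the leading constant when $d$ is large, $N$ is proportional to $d$, and the step size is $\sigma=o(d^{-1/2}\log^{-3}d)$. It does not depend on the target: from a ball of radius $r$, burn-in takes $\log(1/r)/(\sigma^2(1-d/N)^2)$ updates per walker. In this regime and at a given step size, the number of density evaluations is minimized at $N=3d$. For a general initial shape the minimizer is explicit and lies between $2d$ and $3d$.
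\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}
Affine invariant ensemble samplers \cite{GW} are popular because their efficiency at equilibrium is unaffected by linear distortions of the target. The distortion has not disappeared, however. In the coordinates that make an ill-conditioned target round, the recommended start in a small ball \cite{emcee} becomes a thin ellipsoid, and the walkers must inflate it using only their own differences. The whole price of ill-conditioning is therefore paid during burn-in.

Chen \cite{Chen} recently proposed the side move, in which a walker moves parallel to the line through two others. He derived its step size scaling at equilibrium and listed ergodicity and burn-in among the open problems for such samplers. Burn-in is closely tied to a question that every user faces: how many walkers should one take? Each walker has to be burned in, which favors a small ensemble, but a small ensemble represents the geometry poorly. Common choices such as $N=2d$ are rules of thumb.

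This paper finds the asymptotic burn-in time of the side move, and with it the best ensemble size for burn-in at small step sizes. We use a special feature of this move. It multiplies the matrix of walker positions by an $N\times N$ matrix of determinant one, so burn-in is governed by a product of random matrices whose Lyapunov exponents sum to zero.

\subsection{This work}
Throughout, the target is smooth and strongly log-concave in suitable affine coordinates. In those coordinates the walkers start from a Gaussian with bounded mean and bounded principal standard deviations $e^{-L_1}\ge\dots\ge e^{-L_d}$. We let $L_d\to\infty$ with the target and the sampler fixed.

\subsubsection{Burn-in at any step size}
For every $N\ge d+2$ and every step size, the mixing time is of exact order $L_d$. For Gaussian targets it is asymptotic to a linear function of $L_1,\dots,L_d$ that does not depend on the accuracy, so the sampler has a cutoff (Theorem \ref{thm-any}). The proof shows that the ensemble fills an increasing sequence of dimensions. At each stage it is in equilibrium on an affine subspace, while its remaining widths change at exponential rates.

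\subsubsection{High dimensional scaling and ensemble size}
We compute these rates, with an explicit error bound, when the step size $\sigma$ is a polylogarithmic factor below the random walk scale $d^{-1/2}$. For large $d$ and $\rho=d/N$ bounded away from $0$ and $1$, the resulting number of updates per walker is
\begin{equation}\label{eq-intro}
\frac1{\sigma^2}\left(\frac{L_d}{1-\rho}+\frac{L_1+\dots+L_d}{N(1-\rho)^2}\right)
\end{equation}
to leading order, for Gaussian and non-Gaussian targets alike (Theorem \ref{thm-sharp}). At a given $\sigma$, the total cost is then minimized at
\[
N=\frac{3+\sqrt{1+8\theta}}{2}\,d\in[2d,3d],\qquad \theta=\frac{L_1+\dots+L_d}{d\,L_d}.
\]
The size $N=2d$ is also a threshold in this regime: with fewer walkers, a small ball first becomes thinner in some directions before it expands.

\subsection{Related work on convergence of ensemble samplers}
The side move is a case of the walk move \cite{GW} and is close to differential evolution MCMC \cite{terBraak}. The analysis in \cite{Chen} follows the optimal scaling tradition \cite{RGG} and assumes stationarity. Transient scaling limits for single chains appear in \cite{CRR}, and slow burn-in of the stretch move is examined in \cite{HGB}.

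Rigorous convergence results mostly concern covariance preconditioned Langevin dynamics. The mean-field equation is studied in \cite{GHLS,CV}, and affine invariant exponential convergence after a warm-up period is obtained in \cite{MF}. For finite ensembles, ergodicity is proved in \cite{GNR}. Tan and Chen \cite{TC} prove geometric ergodicity, including for some discretizations. To our knowledge, no earlier result gives the leading constant of the mixing time of a Metropolized affine invariant ensemble, or its dependence on $d/N$. A mean-field limit sets $\rho=0$ in \eqref{eq-intro}. A spectral gap would not suffice either. Even a gap of order $\sigma^2$ per sweep gives only $O(N\sum_mL_m/\sigma^2)$ sweeps through the usual $L^2$ bound, which is too large by a factor of up to $Nd$.

Several of our tools are borrowed. Positivity of the top exponent uses Furstenberg's entropy argument \cite{Furstenberg,Ledrappier}. Equally spaced Lyapunov spectra are classical for isotropic matrix diffusions \cite{Newman}. Averaging the drift transverse to an invariant face is standard for queueing networks \cite{FMM} and in stochastic persistence \cite{Benaim}. A finite-field relative of the side move is the transvection walk on $k$ columns \cite{PS}.

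\subsection{Organization}
Section \ref{sec-setup} specifies the sampler and the initial ensembles. Section \ref{sec-any} treats arbitrary step sizes, Section \ref{sec-scaling} gives the high dimensional scaling, and Section \ref{sec-disc} concludes. The technical proofs are in Appendices \ref{app-erg}--\ref{app-scaling}.

\section{The Side Move Sampler and Its Initialization}\label{sec-setup}
\subsection{Basic and parallel side moves}
Let $\pi\propto e^{-V}$ on $\bR^d$. An ensemble is a matrix $X\in\bR^{N\times d}$ with rows $x_1,\dots,x_N$. Fix $N\ge d+2$, a step size $\sigma>0$, and a block size $1\le b\le N/2$. One step goes as follows.
\begin{itemize}
\item Draw a uniformly random set $S$ of $b$ walkers.
\item Independently for each $i\in S$, draw distinct $k,l\notin S$ uniformly and $\xi\sim\cN(0,1)$. Propose $\tilde x_i=x_i+\sigma\xi(x_k-x_l)$, and accept with probability $\min\{1,\pi(\tilde x_i)/\pi(x_i)\}$.
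\end{itemize}
The chain is reversible for $\pi^N$. A step costs $b$ density evaluations, and $N/b$ steps make one sweep. The case $b=1$ is the basic side move of \cite{Chen}. The case $b=N/2$ is its parallel form, except that we redraw the two groups at every step.

Let $\tilde H$ be the $N\times N$ matrix whose $i$-th row is $\sigma\xi(e_k-e_l)^T$ for $i\in S$ and zero otherwise. Let $H$ be obtained from it by setting the rejected rows to zero. Since $H^2=0$ and $H\one=0$, a step reads
\begin{equation}\label{eq-matrix}
X\mapsto MX,\qquad M=I+H\in G:=\{g\in \mathrm{SL}_N(\bR):g\one=\one\},\qquad M^{-1}=I-H.
\end{equation}
We call an affine subspace of $\bR^d$ a \emph{slice}. The \emph{rank} of an ensemble is the dimension of the slice it spans, and an ensemble of full rank is \emph{spanning}. The chain preserves the spanned slice. For $N=d+1$ it would also preserve $\det[\one,X]$, so the condition $N\ge d+2$ is necessary for ergodicity.

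\subsection{Targets and initial ensembles}
By affine invariance we may choose the coordinates, and the sampler need not know them. We assume that for some $K\ge1$,
\begin{equation}\label{eq-V}
V\text{ is $K^{-1}$-strongly convex and }\nabla V\text{ is $K$-Lipschitz.}
\end{equation}
The walkers start independently from $\cN(x_0,\Sigma_0)$, where $\Sigma_0$ has eigenvalues $e^{-2L_1}\ge\dots\ge e^{-2L_d}$. For $\varepsilon\in(0,1)$, put
\[
\tmix(\varepsilon)=\min\{t:\TV(\mathrm{Law}(X_t),\pi^N)\le\varepsilon\},
\]
where $t$ counts steps. All limits of $\tmix$ are taken along arbitrary sequences of starts such that
\begin{equation}\label{eq-limit}
L_d\to\infty,\qquad x_0\text{ and }\Sigma_0\text{ stay bounded},\qquad V,d,N,b,\sigma,\varepsilon\text{ are fixed.}
\end{equation}

This regime includes ill-conditioning. Suppose the actual target is the image of $\pi$ under a linear map with singular values $a_1\le\dots\le a_d$. If the walkers start around its mode in an isotropic Gaussian ball of radius $r\le a_1$, then $L_m=\log(a_m/r)$. For $r=a_1$ we have $L_d=\frac12\log\kappa$, where $\kappa=(a_d/a_1)^2$.

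\section{Burn-in at Any Step Size}\label{sec-any}
\subsection{Growth rates transverse to a slice}
Suppose the walkers are very close to a slice $E$ of dimension $j<d$. The accept--reject decisions then see only their coordinates $Z\in\bR^{N\times j}$ along $E$. Thus $Z$ follows the side move for $\pi_E\propto e^{-V}|_E$, and the transverse coordinates are multiplied passively by the same matrices $M$.

To record their growth, let $\cF_j$ be the space of tuples $\omega=(Z,\cU_{j+1},\dots,\cU_d)$, where $Z$ is spanning in $\bR^j$ and
\[
\cU_j:=\mathrm{span}[\one,Z]\subset\cU_{j+1}\subset\dots\subset\cU_d\subset\bR^N,\qquad\dim\cU_m=m+1.
\]
The \emph{flag chain} on $\cF_j$ is $\omega\mapsto M\omega$, with $M$ generated by the side move of $Z$. For $m>j$ and a unit vector $y\in\cU_m\cap\cU_{m-1}^\perp$, set
\begin{equation}\label{eq-psi}
\psi_m=\log\dist(My,M\cU_{m-1}).
\end{equation}
By \eqref{eq-matrix}, $|\psi_m|\le\log(1+\|H\|)$.

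\begin{proposition}\label{prop-exp}
Assume \eqref{eq-V}. For every slice $E$ of dimension $j<d$, the flag chain has a unique invariant law, and its $Z$-marginal is $\pi_E^N$. Let $\lambda_m(E)$ be the stationary mean of $\psi_m$ for $m>j$, and put $\lambda_m(E)=0$ for $m\le j$. There are $c,C>0$, depending only on $K,d,N,b,\sigma$, such that $\lambda_{j+1}(E)\ge c$ and $|\lambda_m(E)|\le C$ for all $m$.
\end{proposition}

The proof is in Appendix \ref{app-erg}. The lower exponents can be negative.

\subsection{From growth rates to mixing times}
The sequence of slices that the ensemble visits is random. We avoid computing it by looking for a combination of logarithmic widths that changes at a controlled speed on all slices. The next result is proved in Appendix \ref{app-burn}.

\begin{proposition}\label{prop-weights}
Assume \eqref{eq-V} and \eqref{eq-limit}. Fix $w\in\bR^d$ and put $W=\sum_mw_mL_m$.
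\begin{enumerate}
\item If $\sum_mw_m\lambda_m(E)\ge1$ for all slices $E\neq\bR^d$, then $W\to\infty$ and $\limsup\tmix(\varepsilon)/W\le1$.
\item If $\sum_mw_m\lambda_m(E)\le1$ for all slices $E\ne\bR^d$, and $W\to\infty$, then $\liminf\tmix(\varepsilon)/W\ge1$.
\end{enumerate}
\end{proposition}

\begin{theorem}\label{thm-any}
Let $N\ge d+2$, $1\le b\le N/2$ and $\sigma>0$. Assume \eqref{eq-V} and \eqref{eq-limit}. There are $c,C>0$, depending only on $K,d,N,b,\sigma$, such that for every $\varepsilon\in(0,1)$,
\[
c\le\liminf\frac{\tmix(\varepsilon)}{L_d}\le\limsup\frac{\tmix(\varepsilon)}{L_d}\le C.
\]
If $\pi$ is Gaussian, there are $w_1,\dots,w_d$, depending only on $d,N,b,\sigma$, such that
\[
\frac{\tmix(\varepsilon)}{w_1L_1+\dots+w_dL_d}\to1\qquad\text{for every }\varepsilon\in(0,1).
\]
\end{theorem}
\begin{proof}
For slices of dimension $j$, the sum $\sum_mw_m\lambda_m(E)$ involves only $w_{j+1},\dots,w_d$, and the coefficient of $w_{j+1}$ is uniformly positive. So condition (1) holds if we choose $w_d,w_{d-1},\dots,w_1$ successively large and positive. Condition (2) holds for a small positive multiple of $e_d$.

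For a Gaussian target, take coordinates in which it is standard. This changes each $L_m$ by $O(1)$. Every $\pi_E$ is then a standard Gaussian on $E$, so $\lambda_m(E)$ depends on $E$ only through $j$. The equations $\sum_mw_m\lambda_m(E)=1$ for $j=0,\dots,d-1$ form a triangular system with positive diagonal. Its solution satisfies both conditions.
\end{proof}

In particular, the theorem covers the step size $\sigma=1.687d^{-1/2}$ recommended in \cite{Chen}.

\section{Analysis of High Dimensional Scaling}\label{sec-scaling}
\subsection{The exponents and the burn-in time}
Write $\sigma=\alpha/\sqrt d$ and $\rho=d/N$, and put
\[
\cE=(\alpha\log^3N)^{1/4}+\frac{\log N}{\sqrt N}.
\]

\begin{proposition}\label{prop-spectrum}
Assume \eqref{eq-V}. There is $C_K$, depending only on $K$, such that if $C_K\cE<1$, then for every slice $E$ of dimension $j$ and every $j<m\le d$,
\[
\left|\frac{N}{b\sigma^2}\lambda_m(E)-\frac{N+j-2m}{N}\right|\le C_K\cE.
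\]
\end{proposition}

The proof is in Appendix \ref{app-scaling}. The term $N-2m$ comes from the proposal noise. The term $j$ arises because a walker never uses its own position to build its direction. The target enters it only through the identity $\bE\langle\nabla U(z),z\rangle=j$ for $z\sim e^{-U}$ on $\bR^j$, which explains why the answer is universal. As a check, $\sum_{m=j+1}^{N-1}(N+j-2m)=0$, in agreement with $\det M=1$.

\begin{theorem}\label{thm-sharp}
Assume \eqref{eq-V} and \eqref{eq-limit}, and define
\[
t_*=\frac{N}{b\sigma^2}\left(\frac{L_d}{1-\rho}+\frac{L_1+\dots+L_d}{N(1-\rho)^2}\right),\qquad \Delta=\frac{(C_K+1)\,\cE}{(1-\rho)^2}.
\]
If $\Delta<1$, then for every $\varepsilon\in(0,1)$,
\[
\frac1{1+\Delta}\le\liminf\frac{\tmix(\varepsilon)}{t_*}\le\limsup\frac{\tmix(\varepsilon)}{t_*}\le\frac1{1-\Delta}.
\]
\end{theorem}
\begin{proof}
We have $t_*=\frac N{b\sigma^2}\sum_mv_mL_m$, where $v_m=\frac{N}{N-d}\big(1_{m=d}+\frac1{N-d}\big)$ and $\sum_mv_m=(1-\rho)^{-2}$. Since $\sum_{m=j+1}^d(N+j-2m)=(d-j)(N-d-1)$,
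\[
\sum_{m>j}v_m\frac{N+j-2m}N=\frac{N+j-2d}{N-d}+\frac{(d-j)(N-d-1)}{(N-d)^2}=1-\frac{d-j}{(N-d)^2}.
\]
By Proposition \ref{prop-spectrum}, $\frac N{b\sigma^2}\sum_mv_m\lambda_m(E)$ lies in $[1-\Delta,1+\Delta]$ for all $E\ne\bR^d$. Apply Proposition \ref{prop-weights} with $w=Nv/(b\sigma^2(1\mp\Delta))$.
\end{proof}

\subsection{The number of walkers}
Burn-in costs $b\,\tmix$ density evaluations.

\begin{corollary}\label{cor-N}
Fix $K$. Let $d\to\infty$ with $N/d\to x\in(1,\infty)$ and $\sigma\sqrt d\log^3d\to0$. For each $d$, take a target satisfying \eqref{eq-V} and first pass to the limit \eqref{eq-limit}, with $\sum_mL_m/(dL_d)\to\theta_d$. Suppose $\theta_d\to\theta\in[0,1]$. Then the upper and lower limits of $\sigma^2b\,\tmix(\varepsilon)/(dL_d)$ both converge, as $d\to\infty$, to
\[
f_\theta(x)=\frac{x^2(x-1+\theta)}{(x-1)^2}.
\]
The unique minimizer of $f_\theta$ is $x=(3+\sqrt{1+8\theta})/2$.
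\end{corollary}
\begin{proof}
Here $\Delta\to0$, and the formula follows from that of $t_*$. The derivative of $\log f_\theta$ is $(x-1+\theta)^{-1}-2/(x(x-1))$, which has the sign of $x^2-3x+2-2\theta$.
\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{lcccccc}
\toprule
$N/d$ & $1.1$ & $1.5$ & $2$ & $3$ & $10$ & best $N/d$\\
\midrule
few narrow directions ($\theta=0$) & 12.1 & 4.5 & 4 & 4.5 & 11.1 & 2\\
evenly spread $L_m$ ($\theta=1/2$) & 72.6 & 9 & 6 & 5.6 & 11.7 & 2.62\\
small ball ($\theta=1$) & 133.1 & 13.5 & 8 & 6.75 & 12.3 & 3\\
\bottomrule
\end{tabular}
\smallskip
\caption{Values of the limiting cost $f_\theta(N/d)$.}
\label{tab}
\end{table}

Table \ref{tab} shows that the cost is fairly flat between $2d$ and $3d$ and rises steeply as $N$ approaches $d$.

\begin{remark}
From a ball of radius $r\to0$, the first stage has $j=0$. In the regime of Corollary \ref{cor-N}, the largest width then grows at rate $\sigma^2$ per sweep, and the smallest at rate $\sigma^2(1-2\rho)$. By Lemma \ref{lem-stage}, when the largest width reaches order one, the smallest is $r^{2\rho+o(1)}$. For $N/d\to x<2$, the ensemble has therefore become thinner than it was at the start. It recovers because each dimension that fills up adds to the growth rate of the others.
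\end{remark}

\section{Discussions and Conclusions}\label{sec-disc}
For narrow starts and smooth strongly log-concave targets, the side move pays for ill-conditioning through a logarithmic burn-in time. For small steps in high dimensions, this time is given by the target-independent formula \eqref{eq-intro}, and it is cheapest with $2d$ to $3d$ walkers.

The results have three limitations. First, the limit $L_d\to\infty$ is taken before $d\to\infty$, and our compactness arguments do not say how large $L_d$ must be. Second, the explicit constant requires $\alpha\log^3N\to0$. For fixed $\alpha$, the nonlinear part of the acceptance rule is no longer negligible in our estimates, and the best ensemble size may change. Third, we do not treat two permanently fixed groups, overdispersed starts, or the Hamiltonian moves of \cite{Chen}. The Hamiltonian moves also act through the group $G$, so it is natural to ask whether the same dependence on $d/N$ holds for them.

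\appendix

\section{Proof for Ergodicity and the Growth Rates}\label{app-erg}
We consider the side move for potentials $U$ on $\bR^j$, $0\le j\le d$, that satisfy \eqref{eq-V}, and write $\pi_U\propto e^{-U}$. For $j=0$ every proposal is accepted. The notation $U_n\to U$ means locally uniform convergence with a common constant in \eqref{eq-V}. It implies $\pi_{U_n}\to\pi_U$ in total variation.

The group $G\cong\mathrm{SL}_{N-1}(\bR)\ltimes\bR^{N-1}$ is connected and unimodular. It acts transitively on the spanning ensembles in $\bR^{N\times m}$ whenever $m\le N-2$, since the columns of $[\one,X]$ can be completed to a basis of determinant one. Hence it acts transitively on each $\cF_j$. We include $j=d$, where $\cF_d$ is the set of spanning ensembles.

\subsection{Smoothing on the group}
For any start $Z$, spanning or not, let $\mu_{Z,t}$ be the law of $g_t=M_t\cdots M_1$. Let $\chi_t(Z)$ be the mass of its absolutely continuous part with respect to Haar measure. Given the past, the law of $M_{t+1}$ is dominated by a fixed finite measure, obtained by summing over acceptance patterns. So absolute continuity persists, and $\chi_t$ increases to a limit $\chi$.

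\begin{lemma}\label{lem-smooth}
\begin{enumerate}
\item $\mu_{Z,t}$ is continuous in $(Z,U)$ in total variation. Hence $\chi$ is lower semicontinuous.
\item For every compact $G_0\subset G$ and all large $t$, we have $\mu_{Z,t}\ge c\,\mathrm{Haar}|_{G_0}$, where $c>0$ may depend on $t$ and is uniform over bounded sets of $Z$.
\item $\chi(Z)=1$ for almost every $Z\in\bR^{N\times j}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The law of $\tilde H$ is fixed and the acceptance probabilities are continuous, so dominated convergence applies.

(2) The matrices $e_i(e_k-e_l)^T$, with $i,k,l$ distinct, span all matrices with zero diagonal and zero row sums. Also
\[
[e_1(e_2-e_3)^T,\;e_2(e_1-e_3)^T]=e_1(e_1-e_3)^T-e_2(e_2-e_3)^T,
\]
so brackets supply every traceless diagonal. These matrices thus generate the Lie algebra of $G$. By the orbit theorem \cite{Sussmann}, some finite product of their one-parameter subgroups is a submersion onto $G$ at some parameter value. This remains true when we add the multipliers $\xi$ of the other walkers in each block as parameters near zero.

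A product of proposals $I+\tilde H$ therefore dominates a multiple of Haar measure on an open set. The proposal law is invariant under inversion, so a longer product does so near the identity. Since $G$ is connected and the proposal law charges every neighborhood of the identity, all sufficiently long products do so on $G_0$. Only bounded multipliers are needed. For these, the probability of accepting every proposal is bounded below when $Z$ is bounded.

(3) Fix a bounded set of ensembles. By (2), at suitably spaced visits to it we may toss a coin of fixed success probability, and on success draw the next block product from Haar measure on a compact neighborhood of the identity. So $\chi(Z)$ is at least the probability of infinitely many visits. Enlarge the set and use Poincar\'e recurrence under $\pi_U^N$.
\end{proof}

Let $\sfP_U$ be the transition kernel of the flag chain.

\begin{lemma}\label{lem-erg}
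The kernel $\sfP_U$ has a unique invariant law $\nu_U$. It is equivalent to volume on $\cF_j$ and has $Z$-marginal $\pi_U^N$. If $U_n\to U$, then $\nu_{U_n}\to\nu_U$ in total variation. If also $\omega_n\to\omega=(Z,\dots)$ in $\cF_j$ and $\chi(Z)>1-\eta$, then for some $t_0$,
\begin{equation}\label{eq-t0}
\limsup_n\TV\big(\sfP_{U_n}^{t_0}(\omega_n,\cdot),\nu_{U_n}\big)<2\eta.
\end{equation}
\end{lemma}
\begin{proof}
The chain is Feller, preserves the $Z$-marginal $\pi_U^N$, and has compact fibers over $Z$. The Krylov--Bogolyubov argument gives an invariant law with this marginal. By Lemma \ref{lem-smooth}(2) and transitivity, the chain is volume-irreducible and aperiodic. So $\nu_U$ is unique and dominates volume. It is absolutely continuous by Lemma \ref{lem-smooth}(3). An irreducible aperiodic chain with an invariant law converges to it in total variation from almost every point \cite{Tierney}. Consequently
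\begin{equation}\label{eq-conv}
\lim_t\TV(\sfP_U^t(\omega,\cdot),\nu_U)\le1-\chi(Z).
\end{equation}

If $\omega_n\to\omega$, write $\omega_n=h_n\omega$ with $h_n\to I$ in $G$. Translation is continuous in $L^1(G)$, so Lemma \ref{lem-smooth}(1) gives
\begin{equation}\label{eq-cont}
\limsup_n\TV\big(\sfP^t_{U_n}(\omega_n,\cdot),\sfP^t_U(\omega,\cdot)\big)\le1-\chi_t(Z).
\end{equation}
The laws $\nu_{U_n}$ are tight and their weak limits are $\sfP_U$-invariant, so they converge weakly to $\nu_U$. Integrating \eqref{eq-cont} along an almost surely convergent coupling yields $\limsup_n\TV(\nu_{U_n},\nu_U)\le\int(1-\chi_t)\,{\rm d}\pi_U^N$, which tends to zero as $t\to\infty$. Now \eqref{eq-t0} follows from \eqref{eq-conv} and \eqref{eq-cont}.
\end{proof}

\subsection{Positivity of the top exponent}
\begin{proof}[Proof for Proposition \ref{prop-exp}]
Only the lower bound on $\lambda_{j+1}$ remains. Let $n=N-1-j\ge2$. Consider pairs $(Z,v)$ with $Z$ spanning and $v\ne0$ in $\bR^N/\cU_j\cong\cU_j^\perp$, taken up to sign. The group $G$ acts transitively on them. It preserves $\vol[\one,Z]\,{\rm d}Z\,{\rm d}v$, where $\vol$ is the volume spanned by the columns. Indeed, $g$ preserves ${\rm d}Z$ and has Jacobian $\vol[\one,Z]/\vol[\one,gZ]$ on the quotient.

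Given $S$ and the chosen pairs, the single-walker updates commute, and each is a Metropolis step with a symmetric proposal. The chain on pairs is therefore reversible for $\vol[\one,Z]\,\pi_U^N({\rm d}Z)\,{\rm d}v$.

Use the coordinates $\omega=(Z,\cU_{j+1})$ and $\phi=\log|v|$. A step adds $\psi_{j+1}$ to $\phi$, and this increment does not depend on $\phi$. So $\nu_U({\rm d}\omega)\,{\rm d}\phi$ is also invariant. Its density with respect to the reversible measure has the form $F=f(\omega)e^{-n\phi}$, with $0<f<\infty$ almost everywhere. By reversibility $F$ is harmonic. Hence, for a stationary step $\omega\to\omega'$, the ratio
\[
R=e^{-n\psi_{j+1}}f(\omega')/f(\omega)
\]
has mean one. If $R=1$ almost surely, then $F$ is constant along almost every trajectory. By Lemma \ref{lem-smooth}(2) it is then constant almost everywhere, contradicting its dependence on $\phi$. So $\bE\log R<0$ by Jensen's inequality.

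The variable $\log f(\omega')-\log f(\omega)=\log R+n\psi_{j+1}$ has an integrable positive part. It is a difference of identically distributed variables, so truncating both and using monotone convergence shows that its mean is zero. Thus $n\lambda_{j+1}=-\bE\log R>0$.

Finally, $\lambda_{j+1}$ is continuous in $U$ by Lemma \ref{lem-erg}. In orthonormal coordinates centered at the minimizer, and up to an additive constant, all restrictions $V|_E$ belong to one compact family of potentials. This gives the uniform bound.
\end{proof}

\section{Proof for the Burn-in Time}\label{app-burn}
For a spanning ensemble $X$, let $e^{-\ell_1(X)}\ge\dots\ge e^{-\ell_d(X)}$ be the singular values of its centered version. The function $\chi$ on $\bR^{N\times d}$ refers to the potential $V$. On ensembles contained in a slice $E$, it agrees with the one defined by $V|_E$.

\subsection{Two facts on stationary sequences}
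\begin{lemma}\label{lem-lln}
Let $(f^n_t)_{t\in\mathbb Z}$ be stationary sequences, bounded in $L^2$, whose finite dimensional laws converge to those of an ergodic sequence with mean $\lambda$. For every $\gamma>0$,
\[
\lim_{B\to\infty}\limsup_n\bP\big(|f_1^n+\dots+f_t^n-\lambda t|>\gamma t+B\text{ for some }t\ge1\big)=0.
\]
The same holds backward in time.
\end{lemma}
\begin{proof}
Given $\eta>0$, choose a block length for which the block average is within $\eta\gamma/2$ of $\lambda$ in $L^1$ for all large $n$. By the maximal ergodic inequality, with probability at least $1-\eta$ all averages over initial complete blocks are within $\gamma/2$ of $\lambda$. The last incomplete block is controlled by
\begin{equation}\label{eq-tempered}
\sum_{t\in\mathbb Z}\bP(|f_t^n|>B+\gamma'|t|)\le\sum_{t\in\mathbb Z}\frac{\bE(f_0^n)^2}{(B+\gamma'|t|)^2},
\end{equation}
which tends to zero uniformly in $n$ as $B\to\infty$, for any $\gamma'>0$.
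\end{proof}

The second fact says that a rare event remains rare when it is observed at the crossing of a distant level.

\begin{lemma}\label{lem-cross}
Let $(\Phi_t)_{t\in\mathbb Z}$ be an additive functional of a stationary process, with $\Phi_0=0$. For an integer $B_1\ge1$, put $\mathsf R=\{\Phi_t>1\text{ for all }t\ge B_1\}$. Let $\mathsf A$ be an event, $h\in\bR$ and $B_0\ge0$. The probability that $\mathsf R$ occurs, and that the shift of $\mathsf A$ occurs at some time $t\ge1$ with $\Phi_{t-1}\le h+B_0$ and $\Phi_t\ge h-B_0$, is at most
\[
B_1\,\bE\big[1_{\mathsf A}(2B_0+1+|\Phi_{-1}|)\big].
\]
\end{lemma}
\begin{proof}
Sum over $t$ and shift time $t$ to zero. The sum is at most $\bE[1_{\mathsf A}J]$, where $J$ counts the times $s<0$ at which the shift of $\mathsf R$ occurs and $-\Phi_s\in[h-B_0,h+B_0+|\Phi_{-1}|]$. Two such times with values in a common unit interval differ by less than $B_1$. So each unit interval contributes at most $B_1$ to $J$.
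\end{proof}

\subsection{One stage of the expansion}
\begin{lemma}\label{lem-stage}
Let $0<\eta<1$. Suppose $X$ spans a slice $E$ of dimension $j<d$ and $\chi(X)>1-\eta$. There are an open neighborhood $\mathcal O$ of $X$, a constant $B$, and a compact set $\cC\subset\{\mathrm{rank}>j,\ \chi>1-\eta\}$ with the following property. From every spanning $X_0\in\mathcal O$ there is a stopping time $\tau$ such that, with probability at least $1-C_d\eta$, we have $\tau<\infty$, $X_\tau\in\cC$, and
\begin{equation}\label{eq-stage}
|\ell_m(X_t)-\ell_m(X_0)+\lambda_m(E)t|\le\eta t+B\qquad(1\le m\le d,\ 0\le t\le\tau).
\end{equation}
Here $C_d$ depends only on $d$.
\end{lemma}
\begin{proof}
The set $\{\mathrm{rank}>j,\ \chi>1-\eta\}$ is open, so it has an exhaustion by compact sets. Arguing by contradiction, it suffices to take spanning ensembles $X^n\to X$ and find $B$ and $\cC$ that work along a subsequence.

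\emph{Step 1: an auxiliary chain.}
Take orthonormal coordinates $(z,y)$ with $E=\{y=0\}$, and write $X^n=(Z^n,Y^n)$. For any ensemble with $Z$ spanning, decompose
\[
Y=[\one,Z]\beta+Y^\perp,\qquad [\one,Z]^TY^\perp=0.
\]
Apply a shear tending to the identity, followed by a rotation of $y$. We may then assume that initially $\beta=0$ and the columns of $Y^n$ are orthogonal. This changes each $\ell_m$ by $O(1)$. The potential becomes some $V_n$, with $U_n:=V_n(\cdot,0)\to V|_E$ and
\begin{equation}\label{eq-Vn}
|V_n(z,y)-U_n(z)|\le C|y|(1+|z|+|y|).
\end{equation}
The auxiliary chain $(Z_t,Y_t)=g_t(Z^n,Y^n)$ uses the same proposals and uniform variables as the true chain, but makes its decisions with $U_n(z)$. Steps 1--3 concern this chain.

Each ordering of the columns of $Y^n$ defines a point of $\cF_j$. Pass to a subsequence along which all these points converge. By \eqref{eq-t0}, there is $t_0$ such that, for large $n$, each of these flag chains coincides from time $t_0$ on with a two-sided stationary one, except with probability $2\eta$. We use these couplings one at a time and take union bounds. Put
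\[
\Psi_t=\big(2+\|Z_t\|+\|[\one,Z_t]^+\|\big)\big(1+\|\tilde H_{t+1}\|\big),
\]
where $+$ denotes the pseudoinverse. In stationarity, $\log\Psi_t$ is bounded in $L^2$ uniformly in $n$. This is because the densities have a common Gaussian majorant, and the logarithm of the absolute value of a nonzero polynomial, here a minor of $[\one,Z]$, is square integrable against a Gaussian.

\emph{Step 2: the first column to reach size $\delta$.}
Let $\lambda=\lambda_{j+1}(E)>0$ and $\phi_t^a=\log|Y_t^\perp e_a|$. The increments of $\phi^a$ are the values of $\psi_{j+1}$ for an ordering that begins with column $a$. For $\delta>0$ to be chosen, set
\[
\tau^a=\min\{t:\phi^a_t\ge\log\delta\},\qquad\tau=\min_a\tau^a.
\]
Choose $B_0$ so that, except with probability $\eta$, we have $\Psi_t\le B_0$ and $|\phi^a_t-\phi_0^a|\le B_0$ for all $t\le t_0$ and all $a$. Since $\phi^a_0\to-\infty$ and the top exponent is positive, $t_0<\tau^a<\infty$ on the events retained so far, for large $n$.

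Let $\Phi$ be the additive functional of $\psi_{j+1}$ for the stationary chain. By Lemma \ref{lem-lln}, choose $B_1$ with $\bP(\mathsf R^c)\le\eta$ for large $n$. Let $\cK$ be a compact set of ensembles spanning $E$ on which $\chi=1$. Let $\mathsf A$ be the complement of the event
\[
Z_0\in\cK,\qquad\Phi_{-s}\le B_2-\lambda s/2\quad\text{and}\quad\log\Psi_{-s}\le B_2+\lambda s/100\quad\text{for all }s\ge0.
\]
By Lemmas \ref{lem-smooth}(3) and \ref{lem-lln} and the bound \eqref{eq-tempered}, we can make $\limsup_n\bP(\mathsf A)$ as small as we like by enlarging $\cK$ and $B_2$. By the Cauchy--Schwarz inequality, we can therefore make the bound of Lemma \ref{lem-cross} smaller than $\eta$. Apply that lemma with time origin $t_0$ and $h=\log\delta-\phi_0^a$. Its bound is independent of $h$, so none of these choices depends on $\delta$.

The overshoot at $\tau^a$ is at most $\log\Psi_{\tau^a-1}$. We conclude that, except with probability $C_d\eta$, for every $a$ and every $t\le\tau^a$,
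\begin{equation}\label{eq-back}
Z_{\tau^a}\in\cK,\qquad|Y_t^\perp e_a|\le C\delta e^{-\lambda(\tau^a-t)/2},\qquad\Psi_t\le Ce^{\lambda(\tau^a-t)/100}.
\end{equation}
From here on, $C$ may depend on $\eta$ but not on $\delta$ or $n$. We have $\beta_0=0$ and $\beta_{t+1}-\beta_t=[\one,Z_{t+1}]^+M_{t+1}Y^\perp_t$. Summing geometric series gives
\begin{equation}\label{eq-beta}
|\beta_te_a|+|Y_te_a|\le C\delta e^{-\lambda(\tau^a-t)/4}\quad(t\le\tau^a),\qquad\sum_{t\le\tau}\Psi_t^2\|Y_t\|\le C\delta.
\end{equation}

\emph{Step 3: the widths.}
Take $\delta$ small enough that $\|\beta_t\|\le1$ and $\|Y_t\|\le1$ for $t\le\tau$. Up to bounded factors, the singular values of the centered ensemble are then those of the centered $Z_t$ together with the singular values $s_q(Y_t^\perp)$. Hence
\[
\ell_m=O(\log\Psi_t)\quad(m\le j),\qquad\ell_{j+q}=-\log s_q(Y^\perp_t)+O(\log\Psi_t).
\]
By the Cauchy--Binet formula, $s_1\cdots s_q$ is comparable to the largest volume spanned by $q$ columns of $Y_t^\perp$. The logarithm of each such volume has increments $\psi_{j+1}+\dots+\psi_{j+q}$, for an ordering that begins with those columns. Apply Lemma \ref{lem-lln} to these sums and \eqref{eq-tempered} to $\log\Psi_t$, with $\gamma,\gamma'$ small compared to $\eta$. Taking differences in $q$ gives \eqref{eq-stage}, outside a further event of probability $C_d\eta$.

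\emph{Step 4: return to the true chain.}
Suppose the two chains agree at time $t$ and $\|Y_t\|\le1$. By \eqref{eq-Vn}, given the past and the next proposal, they disagree at time $t+1$ with probability at most $C\Psi_t^2\|Y_t\|$. Stop just before the running sum of $\Psi_t^2\|Y_t\|$ exceeds the bound in \eqref{eq-beta}. The probability of a disagreement before stopping is at most $C\delta$, which is below $\eta$ for small $\delta$. So the conclusions hold for the true chain, with $\tau$ defined in the same way.

In the original coordinates and for large $n$, the ensemble $X_\tau$ belongs to
\[
\cC=\{(Z,Y):Z\in\cK,\ \|Y\|\le C\delta,\ \|Y^\perp\|\ge\delta\}.
\]
This set is compact and its members have rank above $j$. Since $\chi=1$ on $\cK\times\{0\}$ and $\chi$ is lower semicontinuous, $\chi>1-\eta$ on $\cC$ for small $\delta$.
\end{proof}

\subsection{Joining the stages}
\begin{proof}[Proof for Proposition \ref{prop-weights}]
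Write $X_0=\one x_0^T+\zeta\Sigma_0^{1/2}$, where $\zeta$ is a standard Gaussian $N\times d$ matrix. By passing to subsequences, we may assume that $x_0$ and $\Sigma_0$ converge. The limit $X$ of $X_0$ has a density on $E^N$ for some slice $E\ne\bR^d$. For almost every $\zeta$, it spans $E$, satisfies $\chi(X)=1$, and we have $\ell_m(X_0)=L_m+O(1)$. Fix such a $\zeta$ and a small $\eta>0$.

Apply Lemma \ref{lem-stage} at $X$. The members of $\cC$ of rank below $d$ form a compact set. Cover it by finitely many neighborhoods supplied by the same lemma. What remains of $\cC$ is a compact set of spanning ensembles. Repeat with each new compact set. The ranks of the centers strictly increase, so the construction ends after at most $d$ rounds and uses finitely many neighborhoods.

By the strong Markov property, we obtain a stopping time $T$ and a compact set $\cC_*$ of spanning ensembles with $\chi>1-\eta$, with the following property. With probability at least $1-dC_d\eta$, we have $X_T\in\cC_*$, and $[0,T]$ splits into at most $d$ intervals on each of which \eqref{eq-stage} holds for some slice, with a common $B$. The next bounds hold on this event. Put $W(X)=\sum_mw_m\ell_m(X)$. Then $W(X_0)=W+O(1)$ and $W(X_T)=O(1)$, with constants that depend on $\zeta$ and $\eta$ but stay fixed along the sequence of starts.

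In case (1), summing \eqref{eq-stage} over the stages gives
\[
(1-\eta\|w\|_1)T\le W+O(1),\qquad L_d\le CT+O(1).
\]
So $W\to\infty$. By \eqref{eq-t0} with $j=d$ and compactness, there is a fixed time after which the chain is within $2\eta$ of $\pi^N$ from every point of $\cC_*$. Given $\gamma>0$ and $\eta$ small enough, the distance to $\pi^N$ at time $\lceil(1+\gamma)W\rceil$ is thus eventually at most $(dC_d+2)\eta$. Let $\eta\to0$ and integrate over $\zeta$.

In case (2), the same summation gives
\[
W(X_t)\ge W-(1+\eta\|w\|_1)t-O(1)\qquad(t\le T).
\]
Let $t=\lfloor(1-\gamma)W\rfloor$ with $0<\gamma<1$, and take $\eta$ small. Since $W(X_T)=O(1)$, eventually $t<T$ and $W(X_t)\ge\gamma W/2$. Letting $\eta\to0$ and integrating over $\zeta$, we find that $W(X_t)\to\infty$ in probability. As $W(X)$ is finite $\pi^N$-almost surely, the distance to $\pi^N$ at time $t$ tends to one.
\end{proof}

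\section{Proof for the Dimension Scaling of the Exponents}\label{app-scaling}
We prove Proposition \ref{prop-spectrum}. All constants now depend only on $K$. We may assume that $\cE$ is smaller than any given such constant. Put $p=b/N$.

Let $U=V|_E$ in orthonormal coordinates for which $\pi_U$ has mean zero. In stationarity the rows $z_i$ of $Z$ are independent with law $\pi_U$. Let $P$ be the orthogonal projector onto $\cU_{m-1}$, which has rank $m$, and let $P^\perp=I-P$. The unit vector $y$ in \eqref{eq-psi} satisfies $Py=0$, $\one^Ty=0$ and $Z^Ty=0$. Our bounds are uniform over such $P$ and $y$, so we need no information on their joint law with $Z$.

Strong log-concavity gives a logarithmic Sobolev inequality, and hence $\|f-\bE f\|_q\le C\sqrt q\,\|\nabla f\|_q$ for $q\ge2$ \cite{AS}. Integration by parts gives $\bE\nabla U=0$ and $\bE\langle\nabla U(z),z\rangle=j$. For a unit vector $e$ and independent $z,z'\sim\pi_U$, it follows that
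\begin{equation}\label{eq-mom}
\begin{gathered}
\|\langle z,e\rangle\|_q+\|\langle\nabla U(z),e\rangle\|_q\le C\sqrt q,\qquad\|z\|_q+\|\nabla U(z)\|_q\le C\sqrt{qd},\\
\|\langle\nabla U(z),z'\rangle\|_q+\|\langle\nabla U(z),z\rangle-j\|_q\le Cq\sqrt d.
\end{gathered}
\end{equation}

Row $i$ of $\tilde H$ is used with probability $p$, and then $(k,l)$ is a uniform pair of distinct indices other than $i$. If $\Pi_i$ is the projector onto $\{e_i,\one\}^\perp$, then
\begin{equation}\label{eq-Pi}
\bE(e_k-e_l)(e_k-e_l)^T=\frac{2\Pi_i}{N-2},\qquad\Pi_iy=y-\frac{N}{N-1}y_i\Big(e_i-\frac{\one}N\Big).
\end{equation}

\subsection{Expansion of one step}
For $\|H\|\le1/10$, the space $M\cU_{m-1}$ is the graph over $\cU_{m-1}$ of $\Gamma=P^\perp HP(I+PHP)^{-1}$. Therefore
\[
e^{2\psi_m}=v^T(I+\Gamma\Gamma^T)^{-1}v,\qquad v=y+P^\perp Hy-\Gamma PHy.
\]
Put $|H|_y^2=|Hy|^2+|H^Ty|^2$. We have $\Gamma^Tv=PH^Ty+O(\|H\||H|_y)$, and the same holds for $\Gamma^Ty$. Expanding,
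\begin{equation}\label{eq-expand}
\begin{gathered}
\psi_m=y^THy+Q(H)+O(\|H\|\,|H|_y^2),\\
Q(H)=\tfrac12|P^\perp Hy|^2-\tfrac12|PH^Ty|^2-(y^THy)^2-y^THPHy.
\end{gathered}
\end{equation}
For every $H$, the error in \eqref{eq-expand} is also $O(\|H\|^2)$, because $|\psi_m|\le\|H\|$.

Bounding the norm by row and column sums gives $\|H\|^2\le\|\tilde H\|^2\le2\sigma^2D\max_i\xi_i^2$, where $D$ is the largest number of pairs that contain a given walker. These counts are binomial with mean at most $2$. So $\|\tilde H\|\le C\sigma\log N$ except with probability $N^{-10}$, and $\bE\|\tilde H\|^4\le C\sigma^4\log^4N$. The expected error in \eqref{eq-expand} is thus at most
\begin{equation}\label{eq-third}
C\alpha\log N\;\bE|H|_y^2+Cp\sigma^2/N.
\end{equation}

\subsection{The second order term}
Distinct rows of $\tilde H$ are uncorrelated. With $s=2p\sigma^2/(N-2)$, formula \eqref{eq-Pi} gives, conditionally on the current state,
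\begin{align*}
\bE|P^\perp\tilde Hy|^2&=s\sum_iP^\perp_{ii}|\Pi_iy|^2=s(N-m+O(1)),\\
\bE|P\tilde H^Ty|^2&=s\sum_iy_i^2\tr(P\Pi_i)=s(m+O(1)),\\
\bE(y^T\tilde Hy)^2&\le s,\qquad \bE\,y^T\tilde HP\tilde Hy=s\sum_iy_i\,e_i^TP\Pi_iy=O(s).
\end{align*}
Hence $\bE Q(\tilde H)=p\sigma^2(N-2m+O(1))/N$. Likewise $\bE|\tilde H|_y^2\le Cp\sigma^2$.

Let $H'=\tilde H-H$ consist of the rejected rows, and put
\[
\mathfrak r=\sigma\max_{i,k,l\text{ distinct}}\big(|\langle\nabla U(z_i),z_k-z_l\rangle|+|z_k-z_l|\big).
\]
By \eqref{eq-mom}, $\|\mathfrak r\|_2\le C\alpha\log N$. By smoothness, a proposal with multiplier $\xi$ is rejected with probability at most $C|\xi|\mathfrak r$. So, given the state, $\bE|H'y|^2$ and the diagonal terms of $\bE|H'^Ty|^2$ are at most $Cp\sigma^2\mathfrak r$. Given also $S$, the rows of $H'$ are independent, and their means have entries $O(\sigma\mathfrak r/N)$. The cross terms therefore contribute at most $Cp\sigma^2\mathfrak r^2$. Thus $\bE|H'|_y^2\le Cp\sigma^2\alpha\log N$.

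Since $Q$ is a bounded quadratic form in $(Hy,H^Ty)$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq-second}
\bE Q(H)=p\sigma^2\Big(\frac{N-2m}N+O\big(N^{-1}+\sqrt{\alpha\log N}\big)\Big),\qquad\bE|H|_y^2\le Cp\sigma^2.
\end{equation}

\subsection{The first order term}
Let $a(z,u)=\min\{1,e^{U(z)-U(z+u)}\}$ and $g=\langle\nabla U(z),u\rangle$. Define the odd function $\mathsf e(z,\cdot)$ by
\[
\tfrac12\big(a(z,u)-a(z,-u)\big)=-\tfrac12g+\mathsf e(z,u).
\]
Since $0\le U(z+u)-U(z)-g\le K|u|^2/2$, we have
\begin{equation}\label{eq-e}
|\mathsf e(z,u)|\le C(g^2+|u|^2).
\end{equation}
Given the state,
\[
\bE\,y^THy=p\sigma\sum_iy_i\,\bE_{k,l,\xi}\big[\xi(y_k-y_l)\,a(z_i,\sigma\xi(z_k-z_l))\big],
\]
and only the odd part of $a$ contributes. By \eqref{eq-Pi} and $Z^Ty=0$, the term $-g/2$ contributes
\begin{equation}\label{eq-first}
-\frac{p\sigma^2}{N-2}\sum_iy_i\nabla U(z_i)^TZ^T\Pi_iy=\frac{p\sigma^2}{N-2}\sum_iy_i^2\,\langle\nabla U(z_i),z_i-\bar z_{-i}\rangle,
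\end{equation}
where $\bar z_{-i}$ is the mean of the other walkers. By \eqref{eq-mom}, the largest deviation of these inner products from $j$ has mean at most $C\sqrt d\log N$. So \eqref{eq-first} has expectation $p\sigma^2(j/N+O(N^{-1/2}\log N))$.

\subsection{The nonlinear part of the acceptance rule}
The pointwise bound \eqref{eq-e} alone is too weak at our step size, and we need cancellation between walkers. By oddness, the contribution of $\mathsf e$ is
\begin{equation}\label{eq-nl}
\frac{2p\sigma}{(N-1)(N-2)}\sum_l\bE_\xi\Big[\xi\sum_{\substack{i,k\ne l\\ i\ne k}}y_iy_k\,\sfk(z_i,z_k)\Big],\qquad\sfk(z,z')=\mathsf e\big(z,\sigma\xi(z'-z_l)\big).
\end{equation}
Condition on $\xi$ and $z_l$, and let $q=2+\log N$. Write $\sfk=\bar\sfk(z)+\sfk_0(z,z')$, where $\bar\sfk$ is the mean over $z'$. Since $\sum_{k\ne i,l}y_k=-y_i-y_l$, the part $\bar\sfk$ contributes at most $2\sqrt N\max_{i\neq l}|\bar\sfk(z_i)|$ to the inner sum. This has mean at most $C\sqrt N\|\sfk\|_q$.

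The part $\sfk_0$ contributes at most the norm of the matrix $\mathsf K=(\sfk_0(z_i,z_k)1_{i\ne k})_{i,k\ne l}$. We claim that
\begin{equation}\label{eq-kernel}
\bE\|\mathsf K\|\le CN\|\sfk_0\|_{\rm op}+C\sqrt{N\log N}\,\|\sfk\|_q,
\end{equation}
where $\|\cdot\|_{\rm op}$ is the norm of the integral operator on $L^2(\pi_U)$.

We use Rudelson's inequality in the form of \cite[Theorem 5.48]{Vershynin}. If $A$ has at most $N$ independent rows $A_i$ with common second moment matrix $\Sigma$, then
\[
(\bE\|A\|^2)^{1/2}\le\sqrt{N\|\Sigma\|}+C\big(\log N\;\bE\max_i|A_i|^2\big)^{1/2}.
\]
The bound does not involve the number of columns, so it extends to rows in a separable Hilbert space. Now $\mathsf K$ is four times the average of its restrictions to $J\times J^c$, over uniformly random index sets $J$. Given the points indexed by $J^c$, the rows of this restriction are independent. Their matrix $\Sigma$ is the Gram matrix of the independent functions $\sfk_0(\cdot,z_k)$, $k\in J^c$. A second application of the inequality, to these functions, gives
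\[
(\bE\|\Sigma\|)^{1/2}\le\sqrt N\|\sfk_0\|_{\rm op}+C\sqrt{\log N}\,\|\sfk\|_q.
\]
In both applications the maxima are bounded through $L^q$ norms, as $N^{2/q}\le e^2$. This proves \eqref{eq-kernel}.

It remains to bound the two norms. By \eqref{eq-mom} and \eqref{eq-e},
\begin{equation}\label{eq-kq}
\bE_{\xi,z_l}\big[|\xi|\,\|\sfk\|_q\big]\le C\sigma^2d\log^2N.
\end{equation}
For the operator norm, put $D_\pm=U(z\pm u)-U(z)$. For almost every $u$,
\[
\nabla_u\mathsf e=\tfrac12\vartheta\,\nabla U(z)+O(|u|),\qquad\vartheta=1-e^{-D_+}1_{D_+>0}-e^{-D_-}1_{D_->0}.
\]
Always $|\vartheta|\le1$. If $|g|>K|u|^2/2$, then exactly one of $D_\pm$ is positive, and $|\vartheta|\le2|g|$. For fixed $u\ne0$, the variable $g/|u|$ has a bounded density. Indeed, on each line parallel to $u$ it increases with slope at least $1/K$, while the conditional density of $z$ is at most $\sqrt K$. Hence
\[
\bE_z\vartheta^4\le2\,\bE_z|g|+\bP_z(|g|\le K|u|^2/2)\le C|u|.
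\]
Let $\|f\|_2=1$ and $F(z')=\bE_z[f(z)\sfk(z,z')]$. H\"older's inequality and the first bound in \eqref{eq-mom}, applied in each direction, give
\[
|\nabla F(z')|\le C\sigma|\xi|\big(|u|^{1/4}+|u|\big),\qquad u=\sigma\xi(z'-z_l).
\]
We have $\|\sfk_0\|_{\rm op}^2=\sup_f\mathrm{Var}\,F$, so the Poincar\'e inequality yields
\begin{equation}\label{eq-kop}
\bE_{\xi,z_l}\big[|\xi|\,\|\sfk_0\|_{\rm op}\big]\le C\sig'.replace
\end{equation}
```

The last display above is garbled. Replace it with the version below, which continues to the end of the paper.

```latex
\begin{equation}\label{eq-kop}
\bE_{\xi,z_l}\big[|\xi|\,\|\sfk_0\|_{\rm op}\big]\le C\sigma\alpha^{1/4}.
\end{equation}
By \eqref{eq-kernel}--\eqref{eq-kop} and $d\le N$, the expected absolute value of \eqref{eq-nl} is at most
\[
Cp\sigma^2\big(\alpha^{1/4}+\alpha\log^{5/2}N\big).
\]
Together with \eqref{eq-expand}, \eqref{eq-third}, \eqref{eq-second} and \eqref{eq-first}, this gives
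\[
\lambda_m(E)=p\sigma^2\Big(\frac{N+j-2m}{N}+O(\cE)\Big),
\]
which is Proposition \ref{prop-spectrum}. \qed

\end{document}
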